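\documentclass[12pt]{article}

\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm,paralist,xspace,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\discrete}{\textsc{Discrete}\xspace}
\newcommand{\incremental}{\textsc{Incremental}\xspace}
\newcommand{\multi}{\textsc{Multi-Mode}\xspace}
\newcommand{\smin}{s_{\mathit{min}}}
\newcommand{\smax}{s_{\mathit{max}}}
\newcommand{\Eopt}{E_{\mathit{opt}}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MinE}{\ensuremath{\textsc{MinEnergy}(G,D)}\xspace}

\begin{document}

\title{Discrete speeds for a mapped task graph:\\
an approximation scheme\\ for any fixed number of processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tasks of a directed acyclic graph have been assigned to $p$ processors, in a given order. Each task must receive one speed from a finite set, so that a hard deadline is met with minimum energy. The best approximation ratio known for this problem is $\rho^2$, where $\rho$ is the largest quotient of two consecutive speeds. We achieve the ratio $1+\eps$, for all graphs and all sets of speeds, without exceeding the deadline. For fixed $\eps$, the running time is polynomial when $p$ is fixed, and quasi-polynomial when $p$ is polylogarithmic. The result extends to the deadline version of the discrete time-cost tradeoff problem on orders of width~$p$. We also prove limits to further progress. On two processors, there is no fully polynomial scheme unless $\mathrm{P}=\mathrm{NP}$, and, when the speeds are part of the input, no efficient scheme unless $\mathrm{FPT}=\mathrm{W}[1]$. When $p$ is unrestricted, the Unique Games Conjecture implies that every constant ratio below $\rho^2$ is NP-hard to achieve, for each fixed set of at least two speeds.
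\end{abstract}

\section{Introduction}
\label{sec.intro}

Lowering the clock frequency is one of the main ways to reduce the energy used by a computation. In the usual model, a task of weight $w$ executed at speed $s$ lasts $w/s$ and consumes $ws^2$. A parallel application with a deadline should therefore run each of its tasks as slowly as the dependencies permit.

Aupy, Benoit, Dufoss\'e and Robert~\cite{ABDR} studied this question when the processor of each task, and the order of the tasks on each processor, are imposed. Among their speed models, two forbid changing speed within a task and offer finitely many speeds:
\begin{description}
\item[\discrete model.] The speeds form an arbitrary list $s_1<\dots<s_m$.
\item[\incremental model.] The speeds form an arithmetic progression of step $\delta$, from $\smin$ up to $\smax$.
\end{description}
They showed that both problems are NP-complete, already on one processor. For the \incremental model, their approximation theorem gives a ratio arbitrarily close to $(1+\delta/\smin)^2$. Simon, Falk, Megow and Teich~\cite{SFMT} later obtained the ratio $\rho^2$ for the \discrete model, where $\rho=\max_i s_{i+1}/s_i$. Both algorithms solve a relaxation and round all speeds up. With speeds $1$ and $2$, the guarantee is thus $4$. To our knowledge, nothing better was known for general graphs, even on two processors.

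Our main contribution is to replace these ratios by $1+\eps$ when the number $p$ of processors is small (Theorem~\ref{th.main}). For fixed $\eps$, the running time is polynomial if $p$ is fixed, and quasi-polynomial if $p$ is polylogarithmic. The deadline is always met, and neither the graph nor the speeds are restricted. In fact, each task may have its own list of durations and energies. Two hardness results complete the picture. On two processors, a fully polynomial scheme is excluded unless $\mathrm{P}=\mathrm{NP}$, and for general speeds the exponent of the running time must depend on $\eps$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{th.two}). With unrestricted $p$, and assuming the Unique Games Conjecture, it is NP-hard to improve the ratio $\rho^2$ (Theorem~\ref{th.ugc}).

Section~\ref{sec.related} reviews earlier work and the ideas that we borrow. Section~\ref{sec.framework} defines the problem and gives an example. The approximation schemes are in Section~\ref{sec.scheme}, and the hardness results in Section~\ref{sec.hard}. Section~\ref{sec.conclusion} lists open questions.

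\section{Related work}
\label{sec.related}

\subsection{Speed scaling with discrete speeds}

The algorithmic study of speed scaling goes back to Yao, Demers and Shenker~\cite{YDS}. For a mapped task graph, discrete speeds cause no difficulty if a task may mix several of them, since the problem is then a linear program~\cite{ABDR}. With one speed per task, the closest results to ours are the two recalled above. The precise ratio of~\cite[Theorem~7]{ABDR} is $(1+\delta/\smin)^2(1+1/K)^2$, in time polynomial in the input size and in~$K$. The ratio $\rho^2$ is~\cite[Theorem~5]{SFMT} for a cubic power function. Note that $\rho=1+\delta/\smin$ in the \incremental model. On a single processor, the problem is a special case of the restricted shortest path problem, which has a fully polynomial scheme~\cite{Hassin}.

\subsection{Time-cost tradeoffs and bounded width}

Our problem is a special case of the deadline version of the discrete time-cost tradeoff problem, which is strongly NP-hard~\cite{DDGW}. Skutella~\cite{Skutella} obtained constant ratios at the price of exceeding the deadline. Daboul, Held and Vygen~\cite{DHV} gave a $d/2$-approximation for graphs of depth~$d$. Svensson~\cite{Svensson} showed that every constant ratio is NP-hard to achieve under Khot's Unique Games Conjecture~\cite{Khot}. A proof of this conjecture has recently been announced~\cite{UGT}; we keep it as an explicit hypothesis.

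For orders of bounded width, dynamic programming is a classical tool. Grigoriev and Woeginger~\cite{GW} use it to solve time-cost tradeoff problems in time polynomial in the length of the time horizon. Combined with a rounding of time, it gives approximation schemes for the \emph{makespan} in related models~\cite{GKM,MMP}. Such a rounding does not respect a hard deadline. Our dynamic program is of the same kind. What is new is the proof that a small set of starting times suffices.

We use several other known ideas. The covering program in Lemma~\ref{lem.pinned}, and the way to solve it approximately, are adapted from~\cite[Section~3]{DHV}. Charging a cut to the region that it removes is familiar from region growing~\cite{LR}. The induction of Lemma~\ref{lem.diam} is inspired by factorization forests~\cite{ISimon}. Theorem~\ref{th.two} uses opposite perturbations of two sums, as do hardness proofs for two-dimensional knapsack~\cite{KS}. Theorem~\ref{th.ugc} is a fairly direct adaptation of Svensson's reduction~\cite{Svensson}.

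\section{Framework}
\label{sec.framework}

We state the problem in Section~\ref{sec.pb} and the models in Section~\ref{sec.mod}. Section~\ref{sec.ex} shows why the usual roundings fail.

\subsection{Optimization problem}
\label{sec.pb}

There are $n\geq 2$ tasks, mapped onto $p$ processors. As in~\cite{ABDR}, the \emph{execution graph} $G$ contains the precedence edges, and an edge from each task to the next one on the same processor. Thus $G$ is acyclic, and its tasks are partitioned into $p$ given paths. We number the tasks $T_1,\dots,T_n$ in a topological order.

Each task has a list of \emph{modes}, and a mode specifies a duration and an energy. A \emph{schedule} gives each task a mode and a starting time, so that all tasks are executed within $[0,D]$, and no task starts before its predecessors in $G$ have completed. Problem \MinE asks for a schedule of minimum total energy, denoted by~$\Eopt$. Feasibility is easily tested with the fastest modes. We write $|\II|$ for the binary size of an instance~$\II$.

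\subsection{Energy models}
\label{sec.mod}

In the \discrete and \incremental models, task $T_i$ has a weight $w_i>0$. It has one mode for each admissible speed $s>0$, with duration $w_i/s$ and energy $w_is^2$. All data are rational.

Our algorithms work in a more general model, which we call \multi. Here, each task $u$ comes with an arbitrary list of modes $(d_{u,j},e_{u,j})$. The durations $d_{u,j}$ and the deadline $D$ are positive integers, and the energies $e_{u,j}$ are non-negative integers. Clearing denominators turns a \discrete instance into a \multi instance of polynomial size. Heterogeneous processors and other power functions fit in this model as well.

\subsection{Example}
\label{sec.ex}

Take speeds $1$ and $2$, a chain of $n$ tasks of weight $1$, and $D=n-\frac12$. With continuous speeds, all tasks run slightly faster than~$1$. Rounding the speeds up costs $4n$, whereas it is enough to accelerate one task, for a total of $n+3$.

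Rounding time is no safer. Add a second processor, with one independent task whose weight is barely larger than~$D$. Its energy is about $4D$, but it would drop to about $D$ if the deadline were barely larger. If its weight is $2D$ instead, then the task fills $[0,D]$ at top speed, and no amount of energy leaves room to move it. In general, some parts of a schedule can be loosened cheaply while others must be described exactly, and the precision needed varies from task to task.

\section{Approximation schemes}
\label{sec.scheme}

\begin{theorem}[main result]
\label{th.main}
Let $0<\eps\leq 1$, and let $\II$ be a feasible instance of \MinE in the \multi model, with $n$ tasks and $p$ processors. A schedule of energy at most $(1+\eps)\Eopt$ can be computed in time $|\II|^{O(pK)}$, where $K=\min(K_1,K_2)$,
\[
K_1=\left(14\left\lceil 4p^3/\eps\right\rceil\right)^p
\qquad\text{and}\qquad
K_2=O\left(p^4\log^3 n\,/\,\eps\right).
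\]
\end{theorem}

The idea is as follows. We compute a polynomial number of lengths with this property: in an optimal schedule, the time between two tasks is either close to one of these lengths, or cheap to reduce (Section~\ref{sec.prel}). We then accelerate some tasks, going from coarse precisions to fine ones. In the end, each starting time is close to a short sum of known lengths, and the error is comparable to the amount by which the task can be moved. A dynamic program can then find the schedule (Section~\ref{sec.sweep}). Sections~\ref{sec.fixed} and~\ref{sec.growing} give two ways to choose the accelerations. These occur only in the analysis.

\subsection{Preliminary lemmas}
\label{sec.prel}

Fix an optimal schedule in which all tasks start as early as possible, and call it the \emph{reference} schedule. In it, task $u$ has starting time $b_u$, duration $d_u$, completion time $c_u=b_u+d_u$ and energy $e_u$. All these are integers. We add two dummy tasks, each with a single mode of duration $2D$ and energy~$0$. Task $T_0$ runs during $[-2D,0]$ and has an edge to each of $T_1,\dots,T_n$. Task $T_{n+1}$ runs during $[D,3D]$ and has an edge from each of them. A path from $T_0$ to $T_{n+1}$ is \emph{full}.

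We shall shorten some tasks while keeping all starting times. We write $d'_u\leq d_u$ for the current duration of~$u$. The symbols $b_u,c_u,d_u,e_u$ always refer to the reference schedule. A \emph{scale} is an integer $\Delta$ with $0\leq\Delta\leq D$. At scale $\Delta$:
\begin{compactitem}
\item An edge $(u,v)$ is \emph{tight} if $b_v-b_u-d'_u\leq\Delta$. This implies $b_v-c_u\leq \Delta$ and $d'_u\geq d_u-\Delta$. A path is tight if all its edges are tight.
\item A task is \emph{alive} if it lies on a tight full path.
\item The \emph{price} $\gamma_u$ of $u$ is the least energy of a mode of $u$ whose duration is smaller than $d_u-\Delta$, or $+\infty$ if there is none. We let $\gamma(X)=\sum_{u\in X}\gamma_u$.
\item To \emph{cut} a set $X$ of finite price is to give this mode to each $u\in X$, unless $d'_u<d_u-\Delta$ already holds. The energy grows by at most $\gamma(X)$, and afterwards no edge leaving a task of $X$ is tight.
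\end{compactitem}
Neither cutting nor decreasing the scale can create a tight edge. Hence a task that is no longer alive never becomes alive again.

The first lemma is a standard form of the max-flow min-cut theorem.

\begin{lemma}[fractional cuts]
\label{lem.cut}
Let $a$ and $z$ be two nodes of a directed acyclic graph. Suppose that the other nodes have values $y_u\geq0$, which sum to at least $1$ along every path from $a$ to~$z$. Then some set $X$ of these nodes meets all such paths and satisfies $\gamma(X)\leq\sum_{u:\,y_u>0}\gamma_uy_u$.
\end{lemma}

\begin{proof}
Keep only the nodes that lie on a path from $a$ to $z$. Let $f(u)$ be the least total value of a path from $a$ to $u$, with $u$ included. Draw $t$ uniformly in $(0,1]$, and let $X=\{u : f(u)-y_u<t\leq f(u)\}$. On any path from $a$ to $z$, the first inner node with $f(u)\geq t$ exists and belongs to~$X$. Each $u$ is in $X$ with probability at most $y_u$, which gives the bound in expectation.
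\end{proof}

By a \emph{pair} $(a,z)$ we mean two distinct tasks, possibly dummy, with a path from $a$ to $z$ in~$G$. Let $V(a,z)$ be the set of inner tasks of all such paths, and let $e(a,z)=\sum_{u\in V(a,z)}e_u$. Given a set $B$ of integers, the pair is \emph{pinned} at scale $\Delta$ if
\[
|b_z-c_a-\beta|\leq(2n+1)\Delta\quad\text{for some }\beta\in B.
\]

\begin{lemma}[pinned or cheap to cut]
\label{lem.pinned}
In polynomial time, and without knowing the reference schedule, one can compute a set $B$ of integers that contains $0$ and the durations of all modes, and has the following property. At any scale, if a pair $(a,z)$ is not pinned, then some set $X\subseteq V(a,z)$ with $\gamma(X)\leq 4e(a,z)$ meets every tight path from $a$ to~$z$.
\end{lemma}

\begin{proof}
Fix a pair $(a,z)$ and an integer $L$. We introduce a variable $x_{u,j}\geq0$ for each mode $j$ of each task $u\in V(a,z)$, and we write $x_u(\theta)=\sum_{j:\,d_{u,j}<\theta}x_{u,j}$. Consider the linear program
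\begin{equation}
\label{eq.lp}
\begin{array}{ll}
\text{Minimize} & \sum_{u,j}e_{u,j}\,x_{u,j}\\[2pt]
\text{subject to} & \sum_{u\in P}x_u(\theta_u)\geq1\quad\text{whenever }\sum_{u\in P}\theta_u>L.
\end{array}
\end{equation}
Here $P$ ranges over the sets of inner tasks of paths from $a$ to $z$, and $\theta_u$ ranges over the durations of the modes of~$u$. Let $\Phi(L)$ be the optimal value, or $+\infty$ if there is no solution. The function $\Phi$ is non-increasing. We have $\Phi(-1)=+\infty$, because the shortest durations then give the constraint $0\geq1$.

Let $\ell=b_z-c_a\leq D$. If $\sum_{u\in P}\theta_u>\ell$, then $d_u<\theta_u$ for some $u\in P$. Hence the indicator vector of the reference modes is feasible for $L=\ell$, and
\begin{equation}
\label{eq.ref}
\Phi(\ell)\leq e(a,z).
\end{equation}

\emph{An approximate test.} Given $L$ and an integer $\lambda\geq0$, we can in polynomial time either \emph{accept}, knowing that $\Phi(L)\leq2\lambda$, or \emph{reject}, knowing that $\Phi(L)>\lambda$. Recall that the ellipsoid method decides in polynomial time whether a rational polyhedron, given by a polynomial separation oracle, is empty~\cite{GLS}. We run it on the set of solutions of~\eqref{eq.lp} of value at most~$\lambda$. Given a point $x$, we first check its signs and its value. We then look for a constraint such that $\sum_{u\in P}\lceil 2n\,x_u(\theta_u)\rceil<2n$. This is a longest path problem in an acyclic graph with an integer budget below $2n$, so dynamic programming solves it. If such a constraint exists, it is violated, and we return it. Otherwise, since $|P|\leq n$, all left-hand sides in~\eqref{eq.lp} are at least $\frac12$. Then $2x$ is feasible, and we stop and accept. If this never happens, the method proves that the set is empty, and we reject.

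\emph{The set $B$.} Let $\lambda$ range over $0,1,2,4,\dots$, up to the first power of two that exceeds the sum of all energies in the input. For each pair and each $\lambda$, the test rejects $L=-1$. If it accepts $L=D$, bisection finds an integer $\beta$ that is accepted while $\beta-1$ is rejected, so that
\[
\Phi(\beta)\leq2\lambda\qquad\text{and}\qquad\Phi(\beta-1)>\lambda .
\]
The set $B$ consists of these integers, of $0$, and of all durations.

\emph{The property.} Choose $\lambda$ in the list with $e(a,z)\leq\lambda\leq2e(a,z)$. By~\eqref{eq.ref}, $\Phi(D)\leq\Phi(\ell)\leq\lambda$. So the corresponding $\beta$ exists, and $\beta\leq\ell$. If the pair is not pinned, then $\beta<\ell-(2n+1)\Delta$. Let $x$ be a solution of~\eqref{eq.lp} for $L=\beta$, of value at most $4e(a,z)$. Let $\theta_u$ be the smallest duration of $u$ that is at least $d_u-\Delta$, and set $y_u=x_u(\theta_u)$.

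A tight path from $a$ to $z$ has at most $n$ inner tasks and $n+1$ edges. Its set $P$ of inner tasks therefore satisfies
\[
\sum_{u\in P}\theta_u\geq\sum_{u\in P}d_u-n\Delta\geq\ell-(2n+1)\Delta>\beta,
\]
and so $\sum_{u\in P}y_u\geq1$. The modes counted in $y_u$ are exactly those of duration smaller than $d_u-\Delta$. Hence $\gamma_uy_u\leq\sum_je_{u,j}x_{u,j}$ whenever $y_u>0$. We conclude by applying Lemma~\ref{lem.cut} to the graph of tight edges.
\end{proof}

\subsection{From short descriptions to an algorithm}
\label{sec.sweep}

From now on, $B$ is the set of Lemma~\ref{lem.pinned}. At scale $\Delta$, the \emph{distance} between two instants $t$ and $t'$ is the least integer $K\geq0$ such that $t-t'$ differs by at most $K(2n+1)\Delta$ from a sum of $K$ elements of $B\cup(-B)$. It is infinite if there is no such~$K$. Repetitions are allowed, and since $0\in B$, every larger $K$ works too. The distance is symmetric and satisfies the triangle inequality. The distance between two tasks is the distance between their starting times. The two tasks of a pinned pair are within distance~$2$, because $b_z-b_a=d_a+(b_z-c_a)$.

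A \emph{$K$-sweep} starts from the reference modes, goes through the scales $D$, $\lfloor D/2\rfloor$, $\lfloor D/4\rfloor,\dots,1,0$ in this order, and cuts some sets at each scale, in such a way that:
\begin{compactitem}
\item the total price of all cuts is at most $\eps\Eopt$;
\item at the end of each scale, every alive task is within distance $K$ of $T_{n+1}$.
\end{compactitem}

\begin{proposition}[using a sweep]
\label{prop.dp}
Given $K\geq 1$ such that a $K$-sweep exists, a schedule of energy at most $(1+\eps)\Eopt$ can be computed in time $|\II|^{O(pK)}$.
\end{proposition}

\begin{proof}
Let $\mathcal{S}$ be the set of all numbers $D+\beta_1+\dots+\beta_K$ with $\beta_i\in B\cup(-B)$. Let $\mathcal{T}$ be the set of all numbers
\[
y+j\,2^h/n\qquad(y\in\mathcal{S},\quad |j|\leq14Kn^2,\quad 0\leq h\leq\log_2D)
\]
that lie in $[0,D]$, where $j$ and $h$ are integers. This set can be listed in time $|\II|^{O(K)}$. The modes reached at the end of the sweep have total energy at most $(1+\eps)\Eopt$. We first show that they admit a schedule whose starting times are all in~$\mathcal{T}$.

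With these final modes, let $\underline b_i$ and $\overline b_i$ be the earliest and the latest possible starting times of~$T_i$, and let $\phi_i=\overline b_i-\underline b_i$. Both $(\underline b_i)$ and $(\overline b_i)$ are schedules, and $\underline b_i\leq b_i\leq\overline b_i$. The number $\phi_i$ equals $D$ minus the largest total duration of a path through $T_i$, dummy tasks excluded. Equivalently, it is the minimum, over the full paths through $T_i$, of the sum of the non-negative integers $b_v-b_u-d'_u$ over the edges $(u,v)$ of the path.

At scale $D$, all edges are tight. So there is a smallest scale $\Delta$ at the end of which $T_i$ is alive. If $\Delta>0$, then at the end of the next scale every full path through $T_i$ has an edge that is not tight, whence $\phi_i\geq\lfloor\Delta/2\rfloor+1$. In all cases $\Delta\leq2\phi_i$. By definition of a sweep, there is $y_i\in\mathcal{S}$ with
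\begin{equation}
\label{eq.close}
|b_i-y_i|\leq2K(2n+1)\,\phi_i .
\end{equation}

Next, let $t_i=(1-\mu_i)\underline b_i+\mu_i\overline b_i$, where $\mu_i\in[\frac{i-1}n,\frac in]$. Any such choice gives a schedule. Indeed, $T_i$ runs within $[0,D]$, and for an edge $(T_i,T_j)$ we have $\mu_j\geq\mu_i$, so that
\[
t_j\geq(1-\mu_i)\underline b_j+\mu_i\overline b_j\geq t_i+d'_i .
\]
If $\phi_i=0$, then $t_i=b_i=y_i\in\mathcal{T}$. Otherwise, define $h$ by $2^h\leq\phi_i<2^{h+1}$. The possible values of $t_i$ form a closed interval of length at least $2^h/n$, so we can take $t_i=y_i+j2^h/n$ for some integer~$j$. From~\eqref{eq.close} and $|t_i-b_i|\leq\phi_i$, we get $|j|\leq2n(1+2K(2n+1))\leq14Kn^2$. Thus $t_i\in\mathcal{T}$.

It remains to find a cheapest schedule with starting times in~$\mathcal{T}$. A \emph{state} records, for each processor, the last task scheduled so far (if any), with its mode and its starting time. A transition schedules the next task $v$ of some processor, in some mode and at some time $t\in\mathcal{T}$, and costs the energy of this mode. It is allowed if:
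\begin{compactitem}
\item $t$ is at least every recorded starting time, and $v$ completes by time $D$;
\item all predecessors of $v$ are scheduled, and the recorded ones complete by time~$t$.
\end{compactitem}
A scheduled task that is no longer recorded completes by the start of the recorded task of its processor, hence by time~$t$. So a sequence of $n$ transitions from the empty state defines a schedule. Conversely, a schedule with starting times in $\mathcal{T}$ gives such a sequence when its tasks are sorted by starting time. There are $|\II|^{O(pK)}$ states, and a shortest path computation completes the proof.
\end{proof}

To build sweeps, we need some vocabulary about the reference schedule. The numbers $b_u$ and $c_u$, for all tasks including the dummy ones, are the \emph{events}. A \emph{slot} is an open interval between two consecutive distinct events. A task $u$ \emph{covers} a slot if $[b_u,c_u]$ contains it. Each slot is covered by at most $p$ tasks.

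At scale $\Delta$, a \emph{gap} is a slot longer than $\Delta$. We denote the gaps, from left to right, by $g_0=(-2D,0),g_1,\dots,g_r=(D,3D)$. For $1\leq h\leq r$, the closed interval between $g_{h-1}$ and $g_h$ is the \emph{cluster}~$C_h$; it may be a single point. Since $[0,D]$ contains at most $2n+2$ events, a cluster has length at most $(2n+1)\Delta$. A task $u$ \emph{touches} a cluster if $b_u$ or $c_u$ lies in it. The definitions give three facts.
\begin{compactitem}
\item[(F1)] If $(u,v)$ is tight, then $c_u$ and $b_v$ lie in the same cluster. Hence, on a tight full path, exactly one task covers each gap.
\item[(F2)] The points of a cluster and the starting times of the tasks that touch it are pairwise within distance~$2$.
\item[(F3)] Each cluster at a smaller scale is contained in a cluster at scale~$\Delta$.
\end{compactitem}

\subsection{A fixed number of processors}
\label{sec.fixed}

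\begin{proposition}[sweep independent of $n$]
\label{prop.fixed}
Let $k=\lceil4p^3/\eps\rceil$. There is a $K_1$-sweep with $K_1=(14k)^p$.
\end{proposition}

At a given scale, the \emph{window} $W=[i,j]$, where $0\leq i\leq j\leq r$, is the open interval made of the gaps $g_i,\dots,g_j$ and the clusters $C_{i+1},\dots,C_j$. Its energy $e(W)$ is the sum of $e_u$ over all tasks, alive or not, such that $c_u$ lies in one of these clusters. The \emph{tasks of $W$} are the alive tasks $u$ such that $[b_u,c_u]$ meets~$W$. Two of them are \emph{adjacent} if they touch the same cluster of~$W$. The connected components of this relation are the \emph{strands} of~$W$.

On a tight full path, the tasks of $W$ are consecutive, and by (F1) they all lie in one strand. Every alive task is on such a path. This has two consequences.
\begin{compactitem}
\item[(F4)] For each gap of $W$, each strand of $W$ contains a task that covers it. In particular, $W$ has at most $p$ strands.
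\item[(F5)] If $W'\subseteq W$, then each strand of $W'$ is contained in a strand of $W$, and each strand of $W$ contains a strand of~$W'$. So $W'$ has at least as many strands as~$W$. If the numbers are equal, two tasks of $W'$ that share a strand of $W$ also share a strand of~$W'$.
\end{compactitem}

A \emph{move} selects a window $W$ and a strand $Z$ of $W$, and cuts a set of price at most $\frac{\eps}{p}\,e(W)$, after which no task of $Z$ is alive. At each scale, we make moves as long as one is possible. This terminates, since each move reduces the number of alive tasks.

\begin{lemma}[total price]
\label{lem.price}
The total price of all moves, over all scales, is at most $\eps\Eopt$.
\end{lemma}

\begin{proof}
Fix a task $u$ that is not dummy. It suffices to show that $e_u$ is counted in $e(W)$ for at most $p$ moves. Consider such a move, with strand $Z$, and let $C_h$ be the cluster of $W$ that contains~$c_u$.

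Suppose first that a task of $Z$ touches $C_h$. Then all alive tasks that touch $C_h$ are in $Z$, and none of them survives the move. By (F3), no alive task will ever again touch the cluster of~$c_u$. So this case occurs at most once.

Otherwise, take $v\in Z$ that covers $g_{h-1}$. It does not touch $C_h$, so $b_v<c_u<c_v$. At most $p-1$ tasks satisfy these inequalities, since none is on the processor of~$u$. Task $v$ is alive before the move and not after it. So this case occurs at most $p-1$ times.
\end{proof}

\begin{lemma}[crossing a light window]
\label{lem.cross}
Suppose that no move is possible. Let $Z$ be a strand of a window $W$. Let $W'=[i,j]\subseteq W$ satisfy $j=i+1$ or $e(W')\leq e(W)/k$. Then $Z$ contains a task covering $g_i$ and a task covering $g_j$ that are within distance~$2$.
\end{lemma}

\begin{proof}
We may assume that no task of $Z$ covers both gaps. If $j=i+1$, the two tasks given by (F4) then touch $C_j$, and (F2) applies.

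Suppose now that $e(W')\leq e(W)/k$. There are at most $p^2$ pairs $(a,z)$ of tasks of $Z$ such that $a$ covers $g_i$ and $z$ covers~$g_j$. If one of them is pinned, we are done, so assume that none is. A task of $V(a,z)$ completes between $c_a$ and $b_z$, hence in a cluster of~$W'$. Therefore $e(a,z)\leq e(W')$. The union $X$ of the sets given by Lemma~\ref{lem.pinned} for these pairs satisfies
\[
\gamma(X)\leq4p^2\,e(W)/k\leq\tfrac{\eps}{p}\,e(W).
\]
On a tight full path through a task of $Z$, the tasks that cover $g_i$ and $g_j$ are in~$Z$. They form one of our pairs, so the path meets~$X$. Thus cutting $X$ is a move, a contradiction.
\end{proof}

\begin{lemma}[diameter of a strand]
\label{lem.diam}
Suppose that no move is possible, and let $1\leq q\leq p+1$. In a window with at least $q$ strands, any two tasks of the same strand are within distance $\kappa_q=(14k)^{p+1-q}$.
\end{lemma}

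\begin{proof}
We use downward induction on $q$. By (F4), there is nothing to prove for $q=p+1$. For the induction step, it is enough to consider a window $W$ with exactly $q$ strands. Let $Z$ be one of them.

\emph{Two tasks $u,v\in Z$ that cover the same gap $g_h$ of $W$ are within distance $2\kappa_{q+1}+2$.} To see this, extend the window $[h,h]$ inside $W$, one gap at a time, and stop at the first window $W'$ with exactly $q$ strands. By (F5), $u$ and $v$ share a strand of~$W'$. If $W'=[h,h]$, its strands are single tasks, and $u=v$. Otherwise, $W'$ was obtained by adding one cluster $C$ and one gap to a window $W''$ that contains $g_h$ and has more than $q$ strands. Take a sequence of adjacencies in $W'$ that leads from $u$ to~$v$. If it does not use $C$, then $u$ and $v$ share a strand of $W''$, and the induction hypothesis applies. If it does, consider its first and last uses of~$C$. They show that the strands of $u$ and of $v$ in $W''$ each contain a task that touches~$C$. The bound follows from the induction hypothesis and (F2).

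\emph{Now let $u,v\in Z$ be arbitrary.} If $u$ covers no gap of $W$, it lies inside a cluster $C_h$ of~$W$. On a tight full path through $u$, the task that covers $g_h$ then starts in $C_h$ and belongs to~$Z$. In all cases, $u$ is within distance $2$ of a task $u'\in Z$ that covers a gap $g_i$ of~$W$. Define $v'$ and $g_j$ in the same way from $v$, with $i\leq j$ by symmetry.

We split $[i,j]$ into at most $2k-1$ successive windows, each of which has a single cluster or has energy at most $e(W)/k$. To do so, take the longest (possibly empty) initial run of clusters of energy at most $e(W)/k$, then the next cluster alone, and repeat. A run and the cluster that follows it have total energy larger than $e(W)/k$. So there are at most $k-1$ such groups, and one final run.

Lemma~\ref{lem.cross} crosses each of these windows within $Z$, at distance at most~$2$. Successive windows share a gap. We link $u'$, the crossings and $v'$ by at most $2k$ uses of the first part of the proof. The distance between $u$ and $v$ is thus at most
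\[
4+2(2k-1)+2k(2\kappa_{q+1}+2)=4k\kappa_{q+1}+8k+2\leq14k\kappa_{q+1}=\kappa_q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.fixed}]
Lemma~\ref{lem.price} bounds the price. Consider the end of a scale, and suppose that some task is alive. All alive tasks, including $T_{n+1}$, are tasks of the window $[0,r]$. Only $T_{n+1}$ covers $g_r$, so this window has a single strand by (F4). Lemma~\ref{lem.diam} with $q=1$ gives the result.
\end{proof}

\subsection{A growing number of processors}
\label{sec.growing}

The constant $K_1$ is exponential in $p$. With other moves, the dependence on $p$ becomes polynomial, at the cost of a polylogarithmic factor in~$n$.

\begin{proposition}[sweep polynomial in $p$]
\label{prop.growing}
Let $H=1+\lceil\log_2(2n+2)\rceil$ and $R=\lceil4p^2(p+1)^2H^2/\eps\rceil$. There is a $K_2$-sweep with $K_2=6HR$.
\end{proposition}

\begin{proof}
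Let $I_0,\dots,I_N$ be the slots, so that $N\leq2n+2$. We form a binary tree of \emph{ranges}. The root is $[0,N]$, and a range $[i,j]$ with $j>i+1$ has children $[i,h]$ and $[h,j]$, where $h=\lfloor(i+j)/2\rfloor$. The tree has at most $H$ levels. Let $e[i,j]$ be the sum of $e_u$ over the tasks such that $c_u$ lies between $I_i$ and~$I_j$. The energies of all ranges in the subtree of $[i,j]$ sum to at most $He[i,j]$.

The \emph{type} of a full path at a slot is the task of the path that covers this slot, or the symbol $\bot$ if there is none. Its \emph{anchor} at the slot is the starting time of this task, or the left end of the slot for type~$\bot$. A slot has at most $p+1$ types. Types and anchors depend neither on the scale nor on the current modes.

Let $\eta=\eps/((p+1)^2H)$. A \emph{move} now selects a range $[i,j]$ and two types, one at $I_i$ and one at $I_j$, that occur together on some tight full path. It cuts a set of price at most $\eta\,e[i,j]$ that meets all tight full paths with these two types. At each scale, we make moves as long as one is possible. Each choice of a range and two types is used at most once over all scales. So the total price is at most $(p+1)^2H\eta\Eopt=\eps\Eopt$.

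Consider the end of a scale, and a tight full path~$P$. We first observe that \emph{if $i<j$ and no slot strictly between $I_i$ and $I_j$ is a gap, then the anchors of $P$ at $I_i$ and $I_j$ are within distance~$2$}. This is clear if the same task of $P$ covers both slots. Otherwise, let $C$ be the cluster that contains all events between the two slots. For each of these slots, either the type is a task that touches $C$, or the type is $\bot$. In the latter case the slot is not a gap, by (F1), so its closure lies in~$C$. We conclude with (F2).

Call a range $[i,j]$ \emph{bad for $P$} if there are at least two gaps among $I_i,\dots,I_j$, and the tasks of $P$ that cover the first and the last of these gaps are distinct and form a pair that is not pinned. A leaf is never bad, since such a pair $(a,z)$ would have $b_z-c_a=0\in B$. If $[i,j]$ is not bad, the anchors of $P$ at $I_i$ and $I_j$ are within distance~$6$. Indeed, the observation applies directly if there is no gap in the range. Otherwise, we go from $I_i$ to the first gap, then to the last gap, then to $I_j$, and each step has distance at most~$2$.

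We claim that \emph{for every range $[i,j]$, the anchors of $P$ at $I_i$ and $I_j$ are within distance $6R$}. Let $\mathcal{P}$ be the set of tight full paths with the same types as $P$ at these two slots. They all have the same two anchors. Suppose that, for one of them, fewer than $R$ ranges in the subtree of $[i,j]$ are bad. By repeatedly splitting bad ranges, we divide $[i,j]$ into at most $R$ ranges that are not bad for this path, and the claim follows.

Suppose instead that every path of $\mathcal{P}$ has at least $R$ bad ranges in the subtree. For each range of the subtree with at least two gaps, there are at most $p^2$ unpinned pairs that cover its first and last gaps. For each of them, take the set given by Lemma~\ref{lem.pinned}; its price is at most four times the energy of the range. Let $y_u$ be the number of these sets that contain $u$, counted with multiplicity, divided by~$R$. The values $y_u$ sum to at least $1$ along each path of $\mathcal{P}$, and
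\[
\sum_{u:\,y_u>0}\gamma_uy_u\leq4p^2H\,e[i,j]/R\leq\eta\,e[i,j].
\]
Moreover, $\mathcal{P}$ is the set of all full paths of a subgraph of~$G$. Indeed, a full path passes over a slot by exactly one task or one edge, so it suffices to keep the tight edges and to delete the tasks and edges that pass over $I_i$ or $I_j$ with the wrong type. Lemma~\ref{lem.cut} now provides a move, a contradiction. This proves the claim.

Finally, an alive task covers some slot $I_i$, and its starting time is the anchor at $I_i$ of a tight full path. The anchor of this path at $I_N$ is the starting time of $T_{n+1}$. The interval $[i,N]$ divides into at most $H$ ranges of the tree, so the task is within distance $6HR$ of~$T_{n+1}$.
\end{proof}

Theorem~\ref{th.main} follows from Propositions~\ref{prop.dp}, \ref{prop.fixed} and~\ref{prop.growing}.

\subsection{Consequences}

\begin{corollary}[\discrete and \incremental models]
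\label{cor.speed}
Fix $\eps>0$. In both models, with the speeds as part of the input, \MinE has a $(1+\eps)$-approximation algorithm. It runs in polynomial time if $p$ is fixed, and in quasi-polynomial time if $p\leq(\log n)^{O(1)}$.
\end{corollary}

\begin{proof}
We may take $\eps$ rational and at most $1$. For the \discrete model, apply Theorem~\ref{th.main}. In the \incremental model, the triple $(\smin,\smax,\delta)$ may describe exponentially many speeds. For each integer $h\geq0$, we keep only the largest admissible speed that does not exceed $\smin(1+\eps)^h$. This leaves $O(1+\eps^{-1}\log(\smax/\smin))$ speeds. Each admissible speed $s$ can be replaced by a remaining one in $[s,(1+\eps)s]$, which preserves feasibility. Theorem~\ref{th.main} then gives the ratio $(1+\eps)^3\leq1+7\eps$, and we rescale~$\eps$.
\end{proof}

In the deadline version of the discrete time-cost tradeoff problem, the tasks are partially ordered, and each has a finite list of non-negative rational durations and costs. The goal is to meet a deadline at minimum cost.

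\begin{corollary}[time-cost tradeoff]
For every fixed $p$, this problem has a polynomial-time approximation scheme on orders of width at most~$p$. It has a quasi-polynomial scheme on orders of polylogarithmic width.
\end{corollary}

\begin{proof}
Make all data integral. Replace each duration $d$ by $(n+1)d+1$, and $D$ by $(n+1)D+n$. Durations become positive, and the feasible choices of modes do not change. By Dilworth's theorem, an order of width $p$ splits into $p$ chains, which can be found in polynomial time. We use them as processors in Theorem~\ref{th.main}.
\end{proof}

\section{Hardness results}
\label{sec.hard}

We now show that both limitations of Corollary~\ref{cor.speed} are needed: the dependence of the exponent on $\eps$ (Section~\ref{sec.two}), and a restriction on $p$ (Section~\ref{sec.ugc}).

\subsection{Two processors}
\label{sec.two}

\begin{theorem}[no faster kind of scheme]
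\label{th.two}
Consider \MinE on two processors with two speeds $1$ and $r$, which is a case of both the \incremental and the \discrete models.
\begin{compactitem}
\item For $r=2$, there is no fully polynomial approximation scheme, unless $\mathrm{P}=\mathrm{NP}$.
\item If $r$ is part of the input, no approximation scheme runs in time $f(\eps)\,|\II|^{O(1)}$ with $f$ computable, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{compactitem}
\end{theorem}

\begin{proof}
Deciding whether exactly $k$ out of $n$ given integers sum to a target $t$ is NP-hard~\cite{GJ}, and W[1]-hard with parameter~$k$~\cite{DF}. Replacing each integer $a$ by $ka-t$ makes the target zero. So let $\II_1$ consist of integers $a_1,\dots,a_n$ and of $k$, with $1\leq k\leq n$. The question is whether some set $I$ of $k$ indices has $\sum_{i\in I}a_i=0$. For an integer $r\geq2$, put
\[
A=1+\sum_i|a_i|,\quad S=5A,\quad M=k+1,\quad Q=4M+1,\quad\sigma=1-\tfrac1r .
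\]
The instance $\II_2$ has $4n$ tasks:
\begin{compactitem}
\item processor $1$ executes $X_1,X'_1,\dots,X_n,X'_n$, where $X_i$ has weight $QS+a_i$ and $X'_i$ has weight $MS-a_i$;
\item processor $2$ executes $Y_1,Y'_1,\dots,Y_n,Y'_n$, where $Y_i$ has weight $QS-a_i$ and $Y'_i$ has weight $MS+a_i$;
\item for $i<n$, there are edges $X_i\to Y_{i+1}$ and $Y_i\to X_{i+1}$;
\item $D=W-\sigma kQS$, where $W=n(Q+M)S$ is the total weight on each processor.
\end{compactitem}
Call a task \emph{fast} if it runs at speed $r$, and let $F_j$ be the total weight of the fast tasks of processor~$j$. In any schedule, processor $j$ is idle for a total time $\sigma(F_j-kQS)$, so $F_j\geq kQS$. The energy is $2W+(r^2-1)(F_1+F_2)$. Let $E_0=2W+2(r^2-1)kQS$.

\medskip
\emph{If $\II_1$ has a solution $I$, then $\II_2$ has a schedule of energy $E_0$.} Make $X_i$ and $Y_i$ fast for $i\in I$, and no other task. Then $F_1=F_2=kQS$, and both processors end at time $D$ if they are never idle. The completion times of $X_i$ and $Y_i$ differ by at most $4A$, while $X'_i$ and $Y'_i$ last at least $MS-A\geq9A$. So the edges between the processors are respected.

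\medskip
\emph{If $\II_2$ has a schedule of energy at most $E_0+(r^2-1)S/2$, then $\II_1$ has a solution.} In such a schedule, $kQS\leq F_j\leq kQS+S/2$, and each processor is idle for at most $S/2$. Suppose that processor $j$ has $x$ fast unprimed tasks and $y$ fast primed tasks. Then $F_j$ is within $A$ of $(xQ+yM)S$, and $A+S/2<S$, so $xQ+yM=kQ$. As $Q$ and $M$ are coprime, $M$ divides $k-x$. Since $0\leq k-x<M$, we get $x=k$ and $y=0$. Let $I$ and $J$ be the sets of indices of the fast tasks on processors $1$ and~$2$. Both have size $k$, and $F_j\geq kQS$ gives
\[
\sum_{i\in I}a_i\geq0\geq\sum_{i\in J}a_i .
\]
It remains to prove that $I=J$. If not, let $i$ be the first index at which they differ. We have $i<n$ because $|I|=|J|$. By symmetry, assume $i\in J\setminus I$. The total duration of $X_1,X'_1,\dots,X_i$ exceeds that of $Y_1,Y'_1,\dots,Y_i,Y'_i$ by at least
\[
\sigma QS-MS-4A\geq MS-4A>S/2 .
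\]
Since $Y_{i+1}$ waits for $X_i$, processor $2$ is idle for more than $S/2$, a contradiction.

\medskip
As $2W\leq4nQS$, a $(1+\eps)$-approximation decides $\II_1$ as soon as
\[
\frac1\eps\geq4Q\left(k+\frac{2n}{r^2-1}\right).
\]
For $r=2$, the right-hand side is $O(n^2)$, which proves the first statement. For $r=n+1$, it is at most $4Q(k+1)$, a function of $k$ alone, which proves the second one.
\end{proof}

\subsection{Arbitrarily many processors}
\label{sec.ugc}

\begin{theorem}[the ratio $\rho^2$ is optimal]
\label{th.ugc}
Fix rational speeds $s_1<\dots<s_m$ with $m\geq2$, and let $\rho=\max_i s_{i+1}/s_i$. Assume the Unique Games Conjecture. If the number of processors is part of the input, it is NP-hard to approximate \MinE within any constant smaller than~$\rho^2$.
\end{theorem}

\begin{proof}
We use the following consequence of~\cite[Theorem~1.1]{Svensson}. Under the Unique Games Conjecture, for every integer $k\geq2$ and every $\eta>0$, given a directed acyclic graph $\II_1$ on $N$ vertices, it is NP-hard to distinguish between two cases:
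\begin{compactitem}
\item[(a)] deleting some set of at most $(1/k+\eta)N$ vertices leaves no path with $k$ vertices;
\item[(b)] every set of at least $\eta N$ vertices contains a path with $k$ vertices.
\end{compactitem}

Number the vertices $1,\dots,N$ in a topological order. Let $s$ and $\rho s$ be consecutive speeds, and put $\theta=(1-1/\rho)/k$ and $R=\lceil6N^2(s_m/s)^3/\eta\rceil$. In the instance $\II_2$, each task has its own processor. Each vertex $i$ has $R$ \emph{main} tasks of weight~$s$. There are also auxiliary tasks, which we define by their duration at speed~$s_m$:
\begin{compactitem}
\item for each vertex $i$, a task of duration $2i$ precedes its main tasks, and a task of duration $2(N+1-i)$ follows them;
\item for each arc $(i,j)$, a task of duration $2(j-i)-1+\theta$ follows the main tasks of $i$ and precedes those of~$j$.
\end{compactitem}
There are at most $3N^2$ auxiliary tasks, of duration at most $2N$ each. At speed $s_m$, they consume at most $6N^3s_m^3\leq\eta RNs^3$. The deadline is $D=2N+3+(k-2)\theta$.

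A maximal path of $\II_2$ follows a path of $\II_1$ with $h\geq1$ vertices, and uses one main task of each. Let $x_1,\dots,x_h$ be the durations of these main tasks. If the auxiliary tasks run at speed $s_m$, the total duration of the path is
\begin{equation}
\label{eq.path}
2N+3+(h-1)\theta+\sum_{t=1}^h(x_t-1),
\end{equation}
and other speeds can only increase it.

\emph{In case (a)}, run the auxiliary tasks at speed $s_m$, the main tasks of the deleted vertices at speed $\rho s$, and the other main tasks at speed~$s$. The main tasks last $1-k\theta$ and $1$, respectively. A path with $f$ deleted vertices has $h\leq f+(f+1)(k-1)$, that is, $h-1-kf\leq k-2$. By~\eqref{eq.path}, the deadline is met. The energy is at most $\left(1+(1/k+\eta)\rho^2+\eta\right)RNs^3$.

\emph{In case (b)}, take any schedule, and consider the vertices that have a main task of speed at most~$s$. They contain no path with $k$ vertices, since~\eqref{eq.path} would then exceed~$D$. So there are fewer than $\eta N$ of them. The main tasks of all other vertices run at speed at least $\rho s$, and the energy is at least $(1-\eta)\rho^2RNs^3$.

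The quotient of the two bounds tends to $\rho^2$ as $k\to\infty$ and $\eta\to0$.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}

The number of processors governs how well the energy of a mapped task graph can be approximated with discrete speeds. If it is unrestricted, the factors $(1+\delta/\smin)^2$ of~\cite{ABDR} and $\rho^2$ of~\cite{SFMT} are optimal, assuming the Unique Games Conjecture and $\mathrm{P}\neq\mathrm{NP}$. If it is fixed, every ratio $1+\eps$ is achievable in polynomial time, however far apart the speeds are, and the deadline is met exactly.

The exponents in Theorem~\ref{th.main} are far too large for practical use, and it would be useful to lower them. Two further questions remain open. We do not know whether the exponent can be made independent of~$p$, at the cost of a factor that depends only on $p$ and~$\eps$. Nor do we know whether it can be made independent of $\eps$ when both $p$ and the speeds are fixed, a case that Theorem~\ref{th.two} does not exclude.

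\end{document}
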